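\documentclass{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Jbb}{\mathbb{J}}
\newcommand{\Kbb}{\mathbb{K}}
\newcommand{\eB}{\mathbf{e}}
\newcommand{\wB}{\mathbf{w}}
\newcommand{\xB}{\mathbf{x}}
\newcommand{\yB}{\mathbf{y}}
\newcommand{\GB}{\mathbf{G}}
\newcommand{\HB}{\mathbf{H}}
\newcommand{\IB}{\mathbf{I}}
\newcommand{\PB}{\mathbf{P}}
\newcommand{\QB}{\mathbf{Q}}
\newcommand{\XB}{\mathbf{X}}
\newcommand{\SigmaB}{\boldsymbol{\Sigma}}
\newcommand{\bias}{\mathtt{bias}}
\newcommand{\variance}{\mathtt{variance}}
\newcommand{\joint}{\mathtt{joint}}
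\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Sharp Risk Bounds for\\
Continual Learning with Structural Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit continual learning of two linear regression tasks with one-hot random inputs.
For this problem, Li, Wu and Braverman determined the bias and the variance of the generalized $\ell_2$-regularized algorithm up to absolute constants.
We give a short, self-contained proof of their theorem.
The risk depends on two expectations involving the number of times a feature is observed.
We bound the first from both sides using only the mean and the variance of this count, and we reduce the upper bound on the second to the first by adding one sample.
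The argument treats frequent and rare features together, and it uses no binomial sums, inverse-moment formulas or concentration inequalities.
It yields explicit constants for every sample size, every dimension and every nonnegative diagonal regularizer.
\end{abstract}

\section{Introduction}

In continual learning (CL), a learner meets tasks one after another and cannot return to old data.
Fitting a new task may then undo what was learned before, an effect known as \emph{catastrophic forgetting} \citep{mccloskey1989}.
\emph{Structural regularization} counters this effect with a quadratic penalty that ties the new parameter to the old one \citep{kirkpatrick2017}.
The penalty matrix has to be stored, so one would like to know how much accuracy a given matrix buys.

\citet{li2025memory} answer this question for two linear regression tasks in the one-hot random design.
Their main theorem gives matching upper and lower bounds on the bias and the variance of generalized $\ell_2$-regularized continual learning (GRCL), as functions of the penalty matrix.
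It is the basis of their trade-off between memory and statistical efficiency.
Its proof takes six lemmas on binomial counts, with separate estimates for frequent features (the head) and rare features (the tail).

\paragraph{Contributions.}
We give a simpler proof of that theorem, restated below as Theorem~\ref{thm:main}.
\begin{itemize}
    \item We estimate the noise that a learning phase adds by a single two-moment argument (Lemma~\ref{lem:noise}).
    It covers the head and the tail, with or without regularization, and replaces four of the six original lemmas.
    \item We bound the error that a phase retains by applying the same estimate to $n+1$ samples (Lemma~\ref{lem:retention}), so no second calculation is needed.
    \item We recover the full statement with explicit constants for all $n\ge 1$, allowing zero eigenvalues and non-Gaussian noise.
    The joint learning bound of \citet{li2025memory} is a by-product.
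\end{itemize}
Appendix~\ref{sec:proof} contains the complete proofs.
The only outside result they use is Jensen's inequality.

\section{Related Works}

\paragraph{CL theory.}
Continual linear regression with fixed inputs is analyzed by \citet{evron2022}, \citet{li2023fixed} and \citet{zhao2024}.
For random inputs, \citet{karpel2026} treat isotropic regularization in a high-dimensional limit, and \citet{peng2026} give upper bounds for dependent nonlinear tasks.
These settings differ from the one considered here.

The closest work is \citet{li2025memory}, to whom the model, both statements in Section~\ref{sec:main} and the bias-variance decomposition are due.
Theirs is the only earlier proof of Theorem~\ref{thm:main} that we know, and our comparisons refer to its arXiv version of April 2025.
There, the upper bounds on the head come from truncating binomial sums at $\lceil n/2\rceil$ and comparing neighboring terms, in two rounds when a regularizer is present.
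The tail is estimated separately.
Our proof has none of these steps.\footnote{Avoiding the truncation also removes a small gap. As written, it bounds a sum over $1\le j\le n$ by twice the sum over $1\le j\le\lceil n/2\rceil$, which fails when the feature has probability close to $1$. The theorem is unaffected.}

\paragraph{Ridge regression in random design.}
\citet{zou2021} prove lower bounds for ridge regression with one-hot inputs.
The reduction to binomial counts and the lower bound on the bias by Jensen's inequality appear there, as they do in \citet{li2025memory}, and we keep both.
For the variance, \citet{zou2021} use Bernstein's inequality and a head-tail split.

\citet{mourtada2022} analyze ridge regression by exchangeability.
Their Lemma~3 adds one sample to turn the bias into a variance-type quantity, and our Lemma~\ref{lem:retention} borrows this idea.
For unit-norm inputs and ridge parameter $\gamma$, their bias bound carries a factor $(1+1/(n\gamma))^2$ and has no matching lower bound.
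We first set aside the event that a feature is never observed, which caps this factor at $4$, and we then estimate the variance-type quantity sharply.

\paragraph{Inverse moments.}
Inverse binomial moments are classically computed from generating functions \citep{chao1972}, or bounded by comparison with $1/(N+1)$ and $1/((N+1)(N+2))$ as in \citet[Lemma~28]{benhamou2016}.
We do not need such formulas.
The identity \eqref{eq:symmetry} below is the standard size-bias identity for the binomial law \citep{arratia2019}.
The lower bound in Lemma~\ref{lem:noise} is a known weighted form of Jensen's inequality; see \citet[Theorem~1.1]{agnew2005} and the references there.
Each takes one line, and we include the proofs.

\section{Problem Setup}

\paragraph{Linear regression under covariate shift.}
Let $(\eB_i)_{i=1}^d$ be an orthonormal basis of a Hilbert space of dimension $d\le\infty$.
Each task $t=1,2$ supplies $n\ge1$ samples from the distribution of a pair $(\xB^{(t)},y^{(t)})$, and all $2n$ samples are independent.
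The inputs of task $t$ form the rows of $\XB^{(t)}$, and its labels form the vector $\yB^{(t)}$.

\begin{assumption}[Well-specified noise]\label{assump:noise}
There is a parameter $\wB^*$ with $y^{(t)}=\langle\xB^{(t)},\wB^*\rangle+\varepsilon^{(t)}$ for $t=1,2$.
The noise $\varepsilon^{(t)}$ is independent of $\xB^{(t)}$ and has mean $0$ and variance $\sigma^2$.
\end{assumption}

\begin{assumption}[One-hot setting]\label{assump:one-hot}
The input $\xB^{(1)}$ equals $\eB_i$ with probability $\mu_i$, and $\xB^{(2)}$ equals $\eB_i$ with probability $\lambda_i$, where $\sum_i\mu_i=\sum_i\lambda_i=1$.
\end{assumption}

The second moment matrices of the two tasks are thus $\GB=\diag(\mu_i)$ and $\HB=\diag(\lambda_i)$.
\citet{li2025memory} also assume that they commute, which is automatic here, and that the noise is Gaussian, which we do not use.

\paragraph{Generalized $\ell_2$-regularized continual learning.}
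Fix $\SigmaB=\diag(\gamma_i)$ with all $\gamma_i\ge0$.
GRCL computes
\begin{equation}\label{eq:grcl}
\begin{gathered}
    \wB^{(1)}=\big({\XB^{(1)}}^\top\XB^{(1)}\big)^{-1}{\XB^{(1)}}^\top\yB^{(1)},\\
    \wB^{(2)}\in\argmin_{\wB}\ \frac1n\|\yB^{(2)}-\XB^{(2)}\wB\|_2^2+\|\wB-\wB^{(1)}\|_{\SigmaB}^2 .
\end{gathered}
\end{equation}

\begin{remark}[Ties]
If $\gamma_i=0$ and $\eB_i$ is absent from the second dataset, the objective does not depend on $w_i$, and we keep $w_i^{(2)}=w_i^{(1)}$.
This is the limit as $\gamma_i\downarrow0$.
It makes $\SigmaB=\mathbf{0}$ coincide with ordinary continual learning, as in \citet{li2025memory}.
\end{remark}

\paragraph{Evaluation metric.}
The \emph{joint excess risk} is the sum of the excess squared-loss risks of the two tasks,
\[
    \Delta(\wB)=\|\wB-\wB^*\|_{\GB+\HB}^2=\sum_i(\mu_i+\lambda_i)(w_i-w_i^*)^2 .
\]
For an estimator $\wB$, let $\bar\wB$ be its conditional mean given all the inputs. Then
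\[
    \E\Delta(\wB)=\bias+\variance,\qquad
    \bias:=\E\Delta(\bar\wB),\qquad
    \variance:=\E\|\wB-\bar\wB\|_{\GB+\HB}^2 .
\]
Our estimators are linear in the labels, so $\bar\wB$ is the output on noiseless labels.
Hence $\bias$ is the value of $\E\Delta(\wB)$ at $\sigma=0$.

\paragraph{Notation.}
We write $\|\wB\|_{\mathbf A}^2=\wB^\top\mathbf A\wB$ and $\langle\mathbf A,\mathbf B\rangle=\tr(\mathbf A^\top\mathbf B)$.
Inverses are Moore--Penrose pseudoinverses, and accordingly $0/0=0$.
For a diagonal matrix $\mathbf A$, the matrix $\mathbf A_{\Kbb}$ keeps the entries indexed by $\Kbb$ and has zeros elsewhere.
The expectation of $Z$ restricted to an event $A$ is $\E[Z;A]$.

\section{Main Results}\label{sec:main}

The heads of the two tasks are $\Jbb=\{i:\mu_i\ge1/n\}$ and $\Kbb=\{i:\lambda_i\ge1/n\}$.
These sets serve only to write the bounds in their original form.

\subsection{Risk Bounds for Joint Learning}

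The benchmark for CL is $\wB_{\joint}$, the minimum-norm least squares estimator on the pooled $2n$ samples.
The following bound is not used in the proof of the main theorem.

\begin{proposition}[\citealp{li2025memory}]\label{prop:joint}
Under Assumptions~\ref{assump:noise} and~\ref{assump:one-hot}, the estimator $\wB_{\joint}$ has
\[
    \bias=\sum_i(\mu_i+\lambda_i)(1-\mu_i)^n(1-\lambda_i)^n(w_i^*)^2,
\]
and its $\variance$ lies between $1/16$ and $4$ times
\[
    \frac{\sigma^2}{n}\Big(|\Jbb\cup\Kbb|+n^2\sum_{i\notin\Jbb\cup\Kbb}(\mu_i+\lambda_i)^2\Big).
\]
\end{proposition}

\subsection{Risk Bounds for Continual Learning}

We now state the main theorem of \citet{li2025memory}, with numbers in place of its unspecified constants.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{assump:noise} and~\ref{assump:one-hot} hold, and let $\SigmaB=\diag(\gamma_i)\succeq\mathbf 0$.
Define the diagonal matrices
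\begin{gather*}
    \PB=\SigmaB^2(\SigmaB+\HB)^{-2}+(\IB-\HB)^n,\qquad
    \QB_1=\frac1n\GB_{\Jbb}^{-1}+n\GB_{\Jbb^c},\\
    \QB_2=\frac1n(\HB_{\Kbb}+\SigmaB_{\Kbb})^{-2}\HB_{\Kbb}
        +n(\IB_{\Kbb^c}+n\SigmaB_{\Kbb^c})^{-2}\HB_{\Kbb^c},
\end{gather*}
and the quantities
\begin{align*}
    \mathcal B&=\big\langle(\GB+\HB)(\IB-\GB)^n\PB,\ \wB^*{\wB^*}^\top\big\rangle,\\
    \mathcal V&=\sigma^2\big(\langle(\GB+\HB)\PB,\ \QB_1\rangle+\langle\GB+\HB,\ \QB_2\rangle\big).
\end{align*}
Then the output of \eqref{eq:grcl} satisfies $\E\Delta(\wB^{(2)})=\bias+\variance$ with
\[
    \tfrac12\,\mathcal B\le\bias\le16\,\mathcal B,\qquad
    \tfrac18\,\mathcal V\le\variance\le64\,\mathcal V .
\]
\end{theorem}

\paragraph{Retention and noise.}
The three matrices reflect the structure of the proof.
In each coordinate, a learning phase multiplies the current mean squared error by a \emph{retention factor} and adds $\sigma^2$ times a \emph{noise factor}.
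The first phase has retention factors $(\IB-\GB)^n$ and noise factors of order $\QB_1$.
The second has retention factors of order $\PB$ and noise factors of order $\QB_2$.

\paragraph{Why two moments are enough.}
For a feature seen $N$ times and penalized with weight $a=n\gamma_i$, the noise factor is the mean of $N/(N+a)^2$.
The difficulty is that $N$ may fall far below $\E N$.
However, the ratio never exceeds $1$, so the cost of such a deviation can be charged directly to $(N-\E N)^2$.
For the retention factor, the mean of $a^2/(N+a)^2$, one extra sample supplies the missing $N$ in the numerator.

\section{Conclusions and Future Works}

We have derived the sharp one-hot risk bounds for GRCL from Jensen's inequality, the variance of a count, and the symmetry of $n+1$ samples.
The one-phase identity \eqref{eq:phase} can be iterated over more tasks, although the constants then compound with each phase.
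The argument relies on the problem separating over coordinates.
It does not address non-diagonal regularizers or Gaussian inputs, where similarly short two-sided bounds would be of interest.

\begin{thebibliography}{99}

\bibitem[Agnew(2005)]{agnew2005}
R.~A. Agnew.
Multivariate version of a Jensen-type inequality.
\emph{Journal of Inequalities in Pure and Applied Mathematics}, 6(4), Article 120, 2005.

\bibitem[Arratia et~al.(2019)]{arratia2019}
R.~Arratia, L.~Goldstein, and F.~Kochman.
Size bias for one and all.
\emph{Probability Surveys}, 16, 2019. arXiv:1308.2729.

\bibitem[Ben-Hamou et~al.(2016)]{benhamou2016}
A.~Ben-Hamou, S.~Boucheron, and E.~Gassiat.
Pattern coding meets censoring: (almost) adaptive coding on countable alphabets.
arXiv:1608.08367, 2016.

\bibitem[Chao and Strawderman(1972)]{chao1972}
M.~T. Chao and W.~E. Strawderman.
Negative moments of positive random variables.
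\emph{Journal of the American Statistical Association}, 67:429--431, 1972.

\bibitem[Evron et~al.(2022)]{evron2022}
I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro, and D.~Soudry.
How catastrophic can catastrophic forgetting be in linear regression?
In \emph{Conference on Learning Theory}, 2022.

\bibitem[Karpel et~al.(2026)]{karpel2026}
G.~Karpel, E.~Moroshko, R.~Levinstein, R.~Meir, D.~Soudry, and I.~Evron.
Optimal L2 regularization in high-dimensional continual linear regression.
In \emph{Algorithmic Learning Theory}, 2026. arXiv:2601.13844.

\bibitem[Kirkpatrick et~al.(2017)]{kirkpatrick2017}
J.~Kirkpatrick et~al.
Overcoming catastrophic forgetting in neural networks.
\emph{Proceedings of the National Academy of Sciences}, 114(13):3521--3526, 2017.

\bibitem[Li et~al.(2023)]{li2023fixed}
H.~Li, J.~Wu, and V.~Braverman.
Fixed design analysis of regularization-based continual learning.
In \emph{Conference on Lifelong Learning Agents}, 2023.

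\bibitem[Li et~al.(2025)]{li2025memory}
H.~Li, J.~Wu, and V.~Braverman.
Memory-statistics tradeoff in continual learning with structural regularization.
arXiv:2504.04039, 2025. Conference version in \emph{ICLR}, 2026.

\bibitem[McCloskey and Cohen(1989)]{mccloskey1989}
M.~McCloskey and N.~J. Cohen.
Catastrophic interference in connectionist networks: The sequential learning problem.
\emph{Psychology of Learning and Motivation}, 24:109--165, 1989.

\bibitem[Mourtada and Rosasco(2022)]{mourtada2022}
J.~Mourtada and L.~Rosasco.
An elementary analysis of ridge regression with random design.
\emph{Comptes Rendus Math\'ematique}, 360, 2022. arXiv:2203.08564.

\bibitem[Peng et~al.(2026)]{peng2026}
L.~Peng, U.~K.~R. Tadipatri, Z.~Xu, E.~Eaton, and R.~Vidal.
Recovery guarantees for continual learning of dependent tasks: Memory, data-dependent regularization, and data-dependent weights.
In \emph{Artificial Intelligence and Statistics}, 2026. arXiv:2604.17578.

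\bibitem[Zhao et~al.(2024)]{zhao2024}
X.~Zhao, H.~Wang, W.~Huang, and W.~Lin.
A statistical theory of regularization-based continual learning.
In \emph{International Conference on Machine Learning}, 2024.

\bibitem[Zou et~al.(2021)]{zou2021}
D.~Zou, J.~Wu, V.~Braverman, Q.~Gu, D.~P. Foster, and S.~M. Kakade.
The benefits of implicit regularization from SGD in least squares problems.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2108.04552.

\end{thebibliography}

\newpage
\appendix

\section{Proof of One-hot GRCL}\label{sec:proof}

\subsection{Preliminaries}

For a random variable $N\in\{0,1,2,\dots\}$ and a number $a\ge0$, define the retention and noise factors
\[
    R(N,a)=\Pbb(N=0)+\E\Big[\frac{a^2}{(N+a)^2};\,N\ge1\Big],\qquad
    V(N,a)=\E\Big[\frac{N}{(N+a)^2};\,N\ge1\Big].
\]

\paragraph{Computing one phase.}
Both phases of \eqref{eq:grcl} separate over coordinates.
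Suppose $\eB_i$ occurs $N$ times in the current dataset, with labels $w_i^*+\varepsilon_1,\dots,w_i^*+\varepsilon_N$.
The phase replaces a starting value $u$ by the minimizer $z$ of
$\sum_{j\le N}(w_i^*+\varepsilon_j-z)^2+a(z-u)^2$.
Here $(u,a)=(0,0)$ in the first phase and $(u,a)=(w_i^{(1)},n\gamma_i)$ in the second.
Thus $z=u$ if $N=0$, and otherwise
\[
    z-w_i^*=\frac{a(u-w_i^*)+\sum_{j\le N}\varepsilon_j}{N+a}.
\]
Given $(u,N)$, the noise sum has mean $0$ and variance $N\sigma^2$.
Since $u$ is independent of $N$,
\begin{equation}\label{eq:phase}
    \E(z-w_i^*)^2=R(N,a)\,\E(u-w_i^*)^2+\sigma^2\,V(N,a).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We need one lemma for each factor.

\begin{lemma}[Noise factor]\label{lem:noise}
Let $N\in\{0,1,2,\dots\}$ have mean $m$ and variance at most $m$, and let $a\ge0$. Then
\[
    \tfrac14\,v(m,a)\le V(N,a)\le4\,v(m,a),
    \qquad\text{where } v(m,a):=\frac{m}{(\max\{1,m\}+a)^2}.
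\]
\end{lemma}

\begin{proof}
All terms vanish if $m=0$, so let $m>0$ and put $s=\max\{1,m\}+a$.

For the upper bound, on $\{N\ge1\}$ we have $s\le\max\{N,m\}+a\le(N+a)+|N-m|$, and hence
\[
    s^2\le2(N+a)^2+2(N-m)^2 .
\]
Multiply by $N/(N+a)^2$, which is at most $1$, and take expectations over $\{N\ge1\}$:
\[
    s^2\,V(N,a)\le2\,\E N+2\Var N\le4m .
\]

For the lower bound, the weight $N/m$ defines a probability measure on $\{N\ge1\}$, under which $N$ has mean $\E N^2/m\le m+1$.
Jensen's inequality for the convex decreasing function $x\mapsto(x+a)^{-2}$ on $[1,\infty)$ gives
\[
    V(N,a)\ge\frac{m}{(m+1+a)^2}\ge\frac{m}{4s^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Retention factor]\label{lem:retention}
Let $N\sim\Bin(n,p)$ with $p\in[0,1]$, and let $a\ge0$. Then
\[
    \tfrac12\,r(p,a)\le R(N,a)\le16\,r(p,a),
    \qquad\text{where } r(p,a):=(1-p)^n+\frac{a^2}{(np+a)^2}.
\]
\end{lemma}

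\begin{proof}
If $a=0$ then $R=r$, and if $p=0<a$ then $R=1$ and $r=2$. So let $a,p>0$.

For the lower bound, $R(N,a)=\E[a^2/(N+a)^2]$ is at least $\Pbb(N=0)=(1-p)^n$, and it is at least $a^2/(np+a)^2$ by Jensen's inequality.

For the upper bound, write $N=b_1+\dots+b_n$ and $N'=N+b_{n+1}$, with independent Bernoulli$(p)$ variables $b_j$.
The count $N'$ has mean $m'=(n+1)p$ and variance at most $m'$.
By symmetry of the $b_j$,
\begin{equation}\label{eq:symmetry}
    V(N',a)=(n+1)\,\E\frac{b_{n+1}}{(N'+a)^2}=m'\,\E\frac1{(N+1+a)^2}.
\end{equation}
On $\{N\ge1\}$ we have $N+1+a\le2(N+a)$. By \eqref{eq:symmetry} and Lemma~\ref{lem:noise},
\[
    R(N,a)-(1-p)^n\le\E\frac{4a^2}{(N+1+a)^2}=\frac{4a^2}{m'}\,V(N',a)\le\frac{16a^2}{(np+a)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M_i\sim\Bin(n,\mu_i)$ and $N_i\sim\Bin(n,\lambda_i)$ count the occurrences of $\eB_i$ in the two datasets.
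Applying \eqref{eq:phase} to each phase, with $R(M_i,0)=(1-\mu_i)^n$, gives
\[
    \E(w_i^{(2)}-w_i^*)^2
    =R(N_i,n\gamma_i)\big[(1-\mu_i)^n(w_i^*)^2+\sigma^2V(M_i,0)\big]+\sigma^2V(N_i,n\gamma_i).
\]
Multiply by $\mu_i+\lambda_i$ and sum over $i$.
All terms are nonnegative, so this is valid also for $d=\infty$.
Separating the value at $\sigma=0$, we obtain
\begin{align*}
    \bias&=\sum_i(\mu_i+\lambda_i)(1-\mu_i)^n\,R(N_i,n\gamma_i)\,(w_i^*)^2,\\
    \variance&=\sigma^2\sum_i(\mu_i+\lambda_i)\big[R(N_i,n\gamma_i)\,V(M_i,0)+V(N_i,n\gamma_i)\big].
\end{align*}
Directly from the definitions,
\[
    r(\lambda_i,n\gamma_i)=\PB_{ii},\qquad
    v(n\mu_i,0)=(\QB_1)_{ii},\qquad
    v(n\lambda_i,n\gamma_i)=(\QB_2)_{ii}.
\]
Replacing each $R$ by $r$ and each $V$ by $v$ therefore turns the two sums into $\mathcal B$ and $\mathcal V$.
A binomial variable has variance at most its mean, so Lemmas~\ref{lem:noise} and~\ref{lem:retention} give $v/4\le V\le4v$ and $r/2\le R\le16r$ in every term.
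Hence $\mathcal B/2\le\bias\le16\mathcal B$ and $\mathcal V/8\le\variance\le64\mathcal V$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:joint}}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
Joint learning is a single phase with $(u,a)=(0,0)$ and count $M_i+N_i$. By \eqref{eq:phase}, its mean squared error in coordinate $i$ is
\[
    (1-\mu_i)^n(1-\lambda_i)^n(w_i^*)^2+\sigma^2\,V(M_i+N_i,0).
\]
The first term gives the bias.
The count has mean $m_i=n(\mu_i+\lambda_i)$ and, by independence, variance at most $m_i$.
By Lemma~\ref{lem:noise}, $\variance$ lies between $1/4$ and $4$ times
\[
    \sigma^2\sum_i\frac{m_i}{n}\,v(m_i,0)=\frac{\sigma^2}{n}\sum_i\min\{1,m_i^2\}.
\]
For $i\in\Jbb\cup\Kbb$ we have $m_i\ge1$, and the minimum equals $1$.
For the other indices $m_i\le2$, and the minimum lies between $m_i^2/4$ and $m_i^2$.
\end{proof}

\end{document}
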